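# What and When: The Price of Universality in Interval Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ivkin, Ben Basat, Liu, Einziger, Friedman and Braverman proposed a sketch whose user names both a statistic $\sum_i g(f_i)$ and a time interval after the traffic has passed. We determine what this double freedom costs for error $\varepsilon$ on intervals whose length is at least $1/B$ of their age. For nondecreasing subquadratic $g$, the optimal space is $\varepsilon^{-2}+B\varepsilon^{-4/3}$ for the hardest $g$ fixed in advance, $\varepsilon^{-2}+B\varepsilon^{-3/2}$ when $g$ arrives with the query, and $\varepsilon^{-3}+B\varepsilon^{-2}$ when the answers must be right for all $g$ at once. For nondecreasing concave $g$, it is $\varepsilon^{-2}+B\varepsilon^{-1}$ in the first case and $\varepsilon^{-2}+B\varepsilon^{-4/3}$ in the other two. These bounds are tight up to polylogarithmic factors, provided the window and dictionary sizes exceed them by a constant factor.

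**Keywords:** interval queries; universal sketches; sliding windows; space lower bounds

## 1 INTRODUCTION

An analyst investigating a network incident seldom knows beforehand which statistic will expose it, or when it began. Universal sketches such as UnivMon [18] postpone the first choice, and the Interval Query (IQ) model postpones the second. Ivkin et al. [1] combined the two. Their sketch estimates $G=\sum_i g(f_i)$, where $f_i$ counts the packets of flow $i$ in an interval $(t_1,t_2]$. The function and the interval are both supplied at the query time $t$.

On whole streams, universality is often cheap: a family of statistics costs about as much as its hardest member [3, 10]. One might hope to improve the sketch of [1] until the same holds for intervals. We show that this is impossible, and we find how far the improvement can go.

The relevant parameter is the *zoom* $(t-t_1)/(t_2-t_1)$ of a query. Sliding windows have zoom 1, and drilling down into the past increases it. Table 1 gives the optimal space for zoom at most $B$ in three modes: $g$ is *fixed* in advance, *each* $g$ named at query time is answered with good probability, or *all* $g$ are answered correctly together.

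**Table 1.** Optimal space in bits, up to polylogarithmic factors, for a sufficiently large window and dictionary. The "Fixed" column refers to the hardest member of the class.

| Class | Fixed | Each | All |
|---|---|---|---|
| Subquadratic, $\mathcal Q$ | $\varepsilon^{-2}+B\varepsilon^{-4/3}$ | $\varepsilon^{-2}+B\varepsilon^{-3/2}$ | $\varepsilon^{-3}+B\varepsilon^{-2}$ |
| Concave, $\mathcal C$ | $\varepsilon^{-2}+B\varepsilon^{-1}$ | $\varepsilon^{-2}+B\varepsilon^{-4/3}$ | $\varepsilon^{-2}+B\varepsilon^{-4/3}$ |
| Sublinear of smoothness $r\in[1,2]$, $\mathcal S_r$ | $\varepsilon^{-2}+B\varepsilon^{-\max\{1,\,4/(2r+1)\}}$ | $\varepsilon^{-2}+B\varepsilon^{-3/(r+1)}$ | $\varepsilon^{-2}+B\varepsilon^{-6/(2r+1)}$ |

Our contributions are the following.

- We prove the lower bounds in Table 1 for the error $\varepsilon G(t_1,t)$ allowed in [1].
- We match them with algorithms that have the smaller error $\varepsilon G(t_1,t_2)$.
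- We obtain a polynomial separation. For $B=1/\varepsilon$, every concave statistic has a dedicated sketch of $\tilde O(\varepsilon^{-2})$ bits, and one sketch of that size serves all of them on sliding windows. A universal interval sketch needs $\Omega(\varepsilon^{-7/3})$ bits, even for the capped counts $\sum_i\min(f_i,T)$.
- We show that the last two rows also hold in the exact model of [1], with no limit on zoom, if $B$ instead limits how far $g$ may fall below linear growth.

**Paper Roadmap:** Section 2 defines the problem and reviews earlier work. Section 3 proves the lower bounds and then builds the algorithm in stages. Section 4 discusses consequences and limitations.

## 2 BACKGROUND

### 2.1 The Interval Query Model

One packet arrives per step, labeled by a flow in $[N]$. The window has size $n$. A query at time $t$ is a nonempty interval $I=(t_1,t_2]\subseteq(t-n,t]$ of the stream. We write $f_i(I)$ for the number of packets of flow $i$ in $I$, and
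$$G(I)=G(t_1,t_2)=\sum_i g(f_i(I)).$$
An answer has *suffix error* $\varepsilon$ if it is within $\varepsilon G(t_1,t)$ of $G(I)$. It has *relative error* $\varepsilon$ if it is within $\varepsilon G(I)$.

For every stream and every permitted interval, both chosen independently of the algorithm's coins, we require one of the following.

- **Fixed:** the algorithm knows $g$ from the start and is correct with probability at least $2/3$.
- **Each:** $g$ is part of the query, and for each $g$ in the class the answer is correct with probability at least $2/3$.
- **All:** with probability at least $2/3$, the answers are correct for all $g$ in the class.

The last mode lets the analyst choose $g$ after seeing other answers. In every mode, the median of $O(\log\delta^{-1})$ copies fails with probability at most $\delta$.

Our algorithms evaluate $g$ by an oracle and pay for their random seeds. Our lower bounds allow free randomness. We put $L=\log_2(nN/\varepsilon)$, and $\tilde O$ hides powers of $L$.

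### 2.2 Classes of Statistics

Every function $g:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ below is nondecreasing, with $g(0)=0<g(1)$. Hence relative error implies suffix error.

The class $\mathcal Q$ consists of the functions for which $g(x)/x^2$ is nonincreasing, and $\mathcal C$ consists of the concave functions. For $1\le r\le2$, the class $\mathcal S_r$ consists of the functions for which $g(x)/x$ is nonincreasing and
$$|g(x+h)-2g(x)+g(x-h)|\le 2(h/x)^r g(x)\quad\text{for all integers }1\le h\le x. \tag{1}$$
For $r=1$, condition (1) follows from the other conditions. Thus $\mathcal C,\mathcal S_r\subseteq\mathcal S_1\subseteq\mathcal Q$. The distinct count $F_0$, given by $g(x)=\min(x,1)$, lies in all these classes.

### 2.3 Earlier Work

Universal sketches are known for broad classes on whole streams [4] and on sliding windows [7]. Concave statistics are studied in [10]. For frequency moments on sliding windows, the optimal space is $\tilde\Theta(\varepsilon^{-2})$ when $1<p\le2$ [13, 22]. Chen, Indyk and Woodruff [9] give tight bounds for the histogram of flow sizes of a whole stream. Their lower bound, like ours, places separate instances at separate flow sizes.

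For intervals, [2, 20] treat frequencies, heavy hitters and the second moment. Ivkin et al. [1] find $L_2$ heavy hitters in $\tilde O(\varepsilon^{-3})$ bits, estimate the $L_2$ norm in $\tilde O(\varepsilon^{-4})$ bits, and extend the former to general $g$ by the Recursive Sketch [6]. They also prove that relative error on arbitrary intervals needs $\Omega(n)$ bits. Later systems likewise place universal sketches inside window histograms [23]. We know of no earlier lower bound that separates universal from dedicated interval sketches.

Several of our tools are borrowed. Recovering bits from noisy inner products is due to Dinur and Nissim [12], and it was applied to sketch size in [17]. Our tracker combines Count Sketch [8], bitwise identification [11], periodic timestamps [15], and counting after detection [1, 5]. Our compression starts from Maurey's sampling argument [19], with sample sizes that vary by level as in multilevel Monte Carlo [14].

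## 3 INTERVAL BOUNDS AND ALGORITHMS

**Theorem 3.1.** *There are absolute constants $\varepsilon_0,C>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $B\ge1$. Fix a class and a mode, let $\Sigma$ be their entry in Table 1, and permit the queries of zoom at most $B$.*

1. *Relative error $\varepsilon$ is achievable with $\tilde O(\Sigma)$ bits.*
2. *If $n,N\ge C\Sigma$, then suffix error $\varepsilon$ requires $\Omega(\Sigma)$ bits.*

*In the fixed mode, part 1 holds for every $g$ in the class, and part 2 holds for some $g$ that may depend on $\varepsilon$ and $B$.*

Throughout, $\alpha$ is the exponent in the term $B\varepsilon^{-\alpha}$ of $\Sigma$.

### 3.1 Lower bounds

We hide messages in the packets before a point in time and fixed probes in the packets after it. The left endpoint of a query selects a message, the right endpoint selects a probe, and the curvature of $g$ measures their Hamming distance. The freedom to choose $g$ supplies a third index, the flow size.

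A *test* is a procedure that takes a copy of the sketch, possibly appends packets, asks queries, and accepts a set of candidate messages.

**Lemma 3.2.** *Let a stream encode $M$ independent uniform messages from a set $\mathcal K$. Suppose each message has a distribution over tests such that (i) every test accepts the true message with probability at least $1-\beta/20$, and (ii) for any two candidates, at least a $\beta$ fraction of the tests never accept both. Then the sketch has at least $M(0.9\log_2|\mathcal K|-1)$ bits.*

*Proof.* By Markov's inequality, with probability at least $0.9$ less than a $\beta/2$ fraction of the tests reject the true message. Every other candidate is then rejected by more than a $\beta/2$ fraction, so the message can be decoded. By Fano's inequality, given the coins, the sketch has at least $0.9\log_2|\mathcal K|-1$ bits of information about each message. Since the messages are independent, its entropy is at least the sum of these amounts. □

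In our applications $\beta$ is an absolute constant, so constantly many copies of a sketch give (i). The set $\mathcal K$ is always a binary code of constant rate and relative distance $1/4$, which exists by the Gilbert–Varshamov bound. We write $d$ for Hamming distance. We also use the Paley–Zygmund bound for uniform signs $\sigma$:
$$\Pr\big[\langle\sigma,v\rangle^2\ge\|v\|_2^2/2\big]\ge1/12. \tag{2}$$

**Lemma 3.3.** *Let $k=200\ell$. There are probes $h_1,\dots,h_k\in\{0,1\}^\ell$ with the following property. For $\xi\in\{0,1\}^{w\times\ell}$ with rows $\xi_j$, put $\mathbf d_u(\xi)=(d(\xi_j,h_u))_{j\le w}$. If $d(\xi,\xi')\ge w\ell/4$, then for at least $k/384$ indices $u$ the vector $\Delta=\mathbf d_u(\xi)-\mathbf d_u(\xi')$ satisfies*
$$\|\Delta\|_1=\Omega(w\sqrt\ell),\qquad \|\Delta\|_2=\Omega(\sqrt{w\ell}).$$

*Proof.* Say that a probe *separates* two strings if its distances to them differ by at least $\sqrt\ell/4$. By (2), a random probe separates two strings at distance at least $\ell/8$ with probability at least $1/12$. By a Chernoff bound, fewer than $k/24$ of $k$ random probes do so with probability at most $e^{-k/96}<4^{-\ell}$. So some choice of probes separates every such pair at least $k/24$ times.

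The matrices $\xi,\xi'$ have at least $w/8$ rows at distance at least $\ell/8$. Hence $h_u$ separates row $j$ for at least $wk/192$ pairs $(j,u)$. It follows that at least $k/384$ probes each separate at least $w/384$ rows. □

**Lemma 3.4.** *Let $k\ge1$ be an integer, $g_0(x)=x/(x+k)$ and $\gamma=10^{-4}$. If $\chi:\mathbb Z\to[-1,1]$ vanishes outside $[4k,17k]$, then $g=g_0+\gamma k^{-r}\chi$ lies in $\mathcal S_r$, and $g\le1$.*

*Proof.* For $1\le x\le17k$, a unit step increases $g_0(x)$ by at least $1/(400k)$ and decreases $g_0(x)/x$ by at least $1/(400k^2)$. The perturbation changes these steps by at most $2\gamma/k$ and $\gamma/(2k^2)$. So both monotonicity conditions hold. Also $g\le1$, since $g=g_0$ for large $x$.

The second difference of $g_0$ has absolute value
$$\frac{2kh^2}{(x+k)((x+k)^2-h^2)}\le(h/x)^2g_0(x).$$
That of the perturbation is at most $4\gamma k^{-r}$, and it vanishes unless $x+h\ge4k$ and $x-h\le17k$. In that case $g_0(x)\ge2/3$ and $h/x\ge1/(18k)$, so it is at most $0.2(h/x)^rg_0(x)$. Since $g\ge0.9g_0$, condition (1) follows. □

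**Theorem 3.5.** *Let $B\ge5$. Under the hypotheses of Theorem 3.1(2), the space is $\Omega(B\varepsilon^{-4/3})$ for $\mathcal C$ in the each mode. For $\mathcal S_r$ it is $\Omega(B\varepsilon^{-4/(2r+1)})$, $\Omega(B\varepsilon^{-3/(r+1)})$ and $\Omega(B\varepsilon^{-6/(2r+1)})$ in the fixed, each and all modes respectively.*

*Proof.* Let $k=200\ell$, $w\in\{1,k\}$ and $\mathcal K\subseteq\{0,1\}^{w\times\ell}$. The flows are the triples $(j,i,\nu)\in[w]\times[\ell]\times\{0,1\}$. Two flows that differ only in $\nu$ are *twins*.

The stream has $\lfloor B/5\rfloor$ epochs, and each encodes its own messages $\xi^1,\dots,\xi^k\in\mathcal K$. An epoch has $k$ rounds on either side of its center. For $s,u\in[k]$, flow $(j,i,\nu)$ has

- $4(k+j+s)+(\xi^s_{ji}\oplus\nu)$ packets in total in the $s$ rounds just before the center;
- $4u+(h_{ui}\oplus\nu)$ packets in total in the $u$ rounds just after the center.

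These totals increase with $s$ and $u$, so such rounds exist. Summing over twins shows that the round boundaries do not depend on the messages.

Let $I_{s,u}$ consist of these $s+u$ rounds, and put $y_j=4(k+j+s+u)+1$. This interval has length at least $8w\ell k$, and an epoch has length at most $34w\ell k$. Its zoom at the end of the stream is therefore at most $B$.

In $I_{s,u}$, the twins $(j,i,\cdot)$ both have size $y_j$ if $\xi^s_{ji}\ne h_{ui}$. Otherwise their sizes are $y_j-1$ and $y_j+1$. With $\kappa(y)=2g(y)-g(y-1)-g(y+1)$, we get
$$G(I_{s,u})=\ell\sum_j\big(g(y_j-1)+g(y_j+1)\big)+\sum_j\kappa(y_j)\,d(\xi^s_j,h_u). \tag{3}$$
The first sum is known. If $g\le1$, the permitted error is at most $2\varepsilon w\ell$, because there are only $2w\ell$ flows.

A test for $\xi^s$ picks $u$ uniformly and queries $I_{s,u}$ as described below. It accepts the candidates that agree with its estimates to within the stated error. In each case, two candidates differ by the stated gap for a constant fraction of the tests.

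*(a) $\mathcal C$, each.* Take $w=1$ and $g(x)=\min(x/y_1,1)$, so that $\kappa(y_1)=1/y_1$. By (3), we learn $\mathbf d_u(\xi^s)$ to within $O(\varepsilon k^2)$. By Lemma 3.3 the gap is $\Omega(k^{1/2})$.

*(b) $\mathcal S_r$, fixed.* Take $w=1$. In Lemma 3.4, let $\chi$ be the indicator of the integers in $[4k,17k]$ that are $1$ modulo $4$. This $g$ does not depend on the query, and $\kappa(y_1)\ge2\gamma k^{-r}$ because $g_0$ is concave. The error is $O(\varepsilon k^{1+r})$ and the gap is $\Omega(k^{1/2})$.

*(c) $\mathcal S_r$, each.* Take $w=k$. The test also picks a uniform $\sigma\in\{\pm1\}^w$. Let $g_\sigma$ be given by Lemma 3.4 with $\chi(y_j)=\sigma_j$ and $\chi=0$ elsewhere. By (3), the sums for $g_\sigma$ and $g_0$ differ by $2\gamma k^{-r}\langle\sigma,\mathbf d_u(\xi^s)\rangle$. Two queries give this inner product to within $O(\varepsilon k^{2+r})$. By (2) the gap is $\Omega(\|\Delta\|_2)=\Omega(k)$.

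*(d) $\mathcal S_r$, all.* Proceed as in (c), but let one test query every $\sigma$. The error is unchanged. For the best $\sigma$ the gap is $\|\Delta\|_1=\Omega(k^{3/2})$.

The gap exceeds twice the error when $k$ is a small constant times $\varepsilon^{-2/3}$, $\varepsilon^{-2/(2r+1)}$, $\varepsilon^{-1/(r+1)}$ and $\varepsilon^{-2/(2r+1)}$ respectively. Lemma 3.2 then gives $\Omega(Bwk^2)$ bits, which is the claim in each case. The stream has length $O(Bwk^2)$, so it fits the window and the dictionary. □

Three simpler bounds remain. The first is known [21], and we include its proof for use in Section 3.5.

**Lemma 3.6.** *Under the hypotheses of Theorem 3.1(2): (a) $F_0$ needs $\Omega(\varepsilon^{-2})$ bits; (b) for $B\ge5$, $F_0$ needs $\Omega(B/\varepsilon)$ bits; (c) $\mathcal Q$ in the all mode needs $\Omega(\varepsilon^{-3})$ bits.*

*Proof.* We apply Lemma 3.2 three times. Each stream has length of the same order as the bound.

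(a) Encode $\xi\in\mathcal K\subseteq\{0,1\}^\ell$ by one packet of each flow $(i,\xi_i)$. Test $u$ appends the flows $(i,h_{ui})$ and queries the whole stream, whose distinct count is $\ell+d(\xi,h_u)$. The error is at most $2\varepsilon\ell$ and the gap is $\Omega(\sqrt\ell)$. So we may take $\ell=\Theta(\varepsilon^{-2})$.

(b) Let $\ell=\lfloor1/(7\varepsilon)\rfloor$. Each of $\lfloor B/2\rfloor$ epochs encodes a message $\xi\in\mathcal K\subseteq\{0,1\}^\ell$. It starts with $2\ell$ packets of a dummy flow and continues with the two packets $(i,0),(i,\xi_i)$ for $i=1,\dots,\ell$. There are at most $2\ell+1$ flows, so the error is below $1/2$. Prefixes of an epoch of length at least $2\ell$ have zoom at most $B$, and two of them reveal $\xi_i$. A test checks a uniform $i$.

(c) Encode $\xi^1,\dots,\xi^{k^2}\in\mathcal K\subseteq\{0,1\}^k$ by one packet of each flow $(s,j,\xi^s_j)$. The test for $\xi^s$ appends $4(k+j)$ packets of $(s,j,1)$ for every $j$. Put $y_j=4(k+j)+1$, and define $g_\sigma$ as above with $r=1$.

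The test queries the whole stream with $xg_0(x)$ and with every $xg_\sigma(x)$. These functions lie in $\mathcal Q$, and each sum is at most $k^3/(k+1)+k(8k+1)\le10k^2$. The sums for $xg_\sigma$ and $xg_0$ differ by $\gamma k^{-1}\sum_j\sigma_jy_j\xi^s_j$. For the best $\sigma$, two candidates have gap at least $\gamma k$. The error is at most $20\varepsilon k^2$, so we may take $k=\Theta(1/\varepsilon)$. □

Together with the inclusions between the classes and between the modes, these bounds prove Theorem 3.1(2). For $B<5$, parts (a) and (c) suffice because $\alpha\le2$.

### 3.2 Reduction to a single block

We turn to the algorithm. The two terms of $\Sigma$ pay for different things: a few blocks that are still receiving packets, and many finished blocks that have been compressed.

Let $\eta=\Theta(\varepsilon/L^{C'})$ be a power of two, where $C'$ is a large constant. Call an event *likely* if it fails with probability $O(L^{-5})$. By Markov's inequality, a nonnegative quantity with expectation $\tilde O(x)$ is likely to be $\tilde O(x)$.

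**Splitting by time.** For each power of two $m\le n$ and each multiple $\tau$ of $m$, we summarize the *block* $(\tau-2m,\tau+2m]$. A block is *open* while its packets are arriving, and *closed* afterwards. A query with $m\le|I|<2m$ has the form
$$I=(\tau-s,\tau+u],\qquad 0\le s,u<2m,$$
for some such $\tau$. If its zoom is at most $B$, then $t-\tau<2Bm$. So we need only $O(L)$ open blocks and $O(BL)$ closed ones.

**Splitting by flow size.** Extend $g$ to the reals by linear interpolation through its integer values and the extra point $(1/2,0)$. For powers of two $1\le X<2n$, define
$$\phi_X(y)=\frac{g\big(X\cdot\operatorname{median}(\tfrac12,y,1)\big)-g(X/2)}{g(X)},\qquad \Phi_X(I)=\sum_i\phi_X\big(f_i(I)/X\big).$$
Telescoping gives $G=\sum_Xg(X)\Phi_X$. The function $\phi_X$ vanishes on $[0,1/2]$ and is constant on $[1,\infty)$. It is $6$-Lipschitz, because $g(x+1)-g(x)\le3g(x)/x$ for $g\in\mathcal Q$ and integers $x\ge1$.

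Put $q=2$ for $\mathcal Q$ and $q=1$ for the other classes. Since $g$ is nondecreasing and $g(x)/x^q$ is nonincreasing,
$$\mu_X(I):=\sum_i\min\big(f_i(I)/X,1\big)^q\quad\text{satisfies}\quad g(X)\mu_X(I)\le G(I). \tag{4}$$

**Proposition 3.7.** *Fix a block, $X$, and a power of two $D\in[(2n)^{-2},2n]$. There is a summary that, for every $I$ of the above form with $\mu_X(I)\le D$, estimates $\Phi_X(I)$ to within $\zeta D$ with probability $1-O(L^{-4})$, in the required mode. Here $\zeta=\tilde O(\eta)$. While the block is open, the summary has $\tilde O(\eta^{-2})$ bits, or $\tilde O(\eta^{-3})$ for $\mathcal Q$ in the all mode. Once the block is closed, it has $\tilde O(\eta^{-\alpha})$ bits.*

*Proof of Theorem 3.1(1) from Proposition 3.7.* Keep summaries for all $O(L^2)$ pairs $(X,D)$ in every block. The total space is $\tilde O(\Sigma)$. For a given query, all estimates $\hat\Phi_{X,D}$ with $D\ge\mu_X(I)$ are valid with probability $1-O(L^{-2})$.

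We select among them by Lepski's rule [16]. Find the least $D$ such that the ranges $\hat\Phi_{X,D'}\pm\zeta D'$ for $D'\ge D$ have a common point, and use such a point. All valid ranges contain $\Phi_X(I)$. So the chosen point lies in the range of the least $D'\ge\mu_X(I)$, and its error is at most $4\zeta\mu_X(I)$. By (4), the error in $G(I)$ is $O(L\zeta)G(I)\le\varepsilon G(I)$. □

The next two subsections prove Proposition 3.7. We drop the subscript $X$ and write $y_i=f_i(I)/X$.

### 3.3 Summarizing an open block

A *$J$-profile* is a pair $z=(a,b)$ of nondecreasing functions from $\{0,\dots,2m-1\}$ to $\{0,1/J,\dots,1\}$ with $a(0)=b(0)=0$. Its value on $I=(\tau-s,\tau+u]$ is $z(I)=a(s)+b(u)$. A profile is a coarse history of one flow, and we store it by listing its jumps.

**Lemma 3.8 (Tracker).** *Let $1\le J\le1/\eta$ be a power of two and $K\ge1$. An algorithm with $\tilde O(K)$ bits assigns a $J$-profile $z_i$ to every flow so that always $z_i(I)\le y_i$. If*
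$$\sum_i\min\{(Jy_i)^2,\,Jy_i,\,J\}\le K, \tag{5}$$
*then it is likely that all flows satisfy $z_i(I)\ge\min(1,\,y_i-8/J)$.*

*Proof.* Let $\theta=X/J$. If $\theta<1$, process each packet $1/\theta$ times with the same timestamp, and use $\theta=1$ instead. In either case flow $i$ has $\theta Jy_i$ packets in $I$.

*The structure.* There are $O(L)$ independent rows. Each row hashes flows to $K'=\Theta(L^4K)$ buckets and to signs, by two independent pairwise independent functions. For each bit position of a flow label and each bit value, a bucket keeps the signed count of its packets whose labels have that value in that position.

When a counter reaches absolute value $\theta$, the bucket *elects* a label. In each position it chooses the value whose counter is larger in magnitude. It then resets all its counters.

A flow is *tracked* while it is the label last elected by some bucket. From the moment its tracking starts, we count its packets and *stamp* every $\theta$-th one.

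On each side of $\tau$, a stamp is *eligible* if it is among the $J+1$ stamps of its flow nearest to $\tau$. On each side we keep the $K_1+4K$ eligible stamps nearest to $\tau$, where $K_1=\tilde O(K)$ is the total number of buckets. After $\tau$, we do this by discarding new stamps that would exceed either limit. Before $\tau$, we append each new stamp, delete the oldest stamp of its flow if that flow now has $J+2$, and then delete the oldest stamp overall if the list is too long.

If flow $i$ has $\nu$ kept stamps in $(\tau-s,\tau]$, set $a_i(s)=\max(\nu-1,0)/J$. Define $b_i$ in the same way. Stamps of a flow are at least $\theta$ of its packets apart, so $z_i(I)\le y_i$.

*No eligible stamp in $I$ is lost.* Flow $i$ gets at most $\lfloor Jy_i\rfloor$ stamps in $I$, plus one if it is among the at most $K_1$ flows tracked when $I$ begins. By (5), the number of eligible stamps in $I$ is at most
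$$K_1+\sum_i\min(\lfloor Jy_i\rfloor,\,2J+2)\le K_1+4K.$$

*Flows are detected early.* Call a row *clean* for $i$ if, on every subinterval of $I$, the other flows contribute less than $\theta/4$ in magnitude to each counter in the bucket of $i$.

By (5), at most $K$ flows have $\theta$ or more packets in $I$. One of them collides with $i$ with probability at most $K/K'$. The remaining flows have squared sizes summing to at most $K\theta^2$. For one counter, the second moments of their contributions, summed over the dyadic pieces of $I$ of one length, therefore total at most $K\theta^2/K'$.

There are $O(L)$ counters and $O(L)$ lengths, and every subinterval is a union of $O(L)$ pieces. Chebyshev's inequality with threshold $\Theta(\theta/L)$ shows that a row is unclean with probability $O(L^4K/K')\le1/2$. Hence it is likely that every flow has a clean row.

In a clean row, the bucket of $i$ holds an election by the $3\theta$-th packet of $i$ in $I$, and a second one by the $5\theta$-th. Consider any election in $I$ after the first. Flow $i$ must have sent more than $3\theta/4$ packets since the last reset. Its counters then exceed $\theta/2$ in magnitude and the others are below $\theta/4$, so $i$ is elected.

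Thus $i$ is tracked from its $5\theta$-th packet to the end of $I$, and it gets at least $Jy_i-6$ stamps in $I$. If $J+1$ of them are on one side of $\tau$, then $z_i(I)\ge1$. Otherwise $z_i(I)\ge y_i-8/J$. □

We combine trackers as in the Recursive Sketch [6]. Many flows are tracked coarsely and a few are tracked finely. Only the correction between consecutive levels contributes to the variance.

**Lemma 3.9.** *Within the space allowed for an open block, one can maintain a list of $(1/\eta)$-profiles $z$ with signed weights $\omega_z$, independent of $g$, with the following property. If $\mu(I)\le D$, then with probability $1-O(L^{-4})$, in the required mode,*
$$\sum_z\omega_z\phi(z(I))=\Phi(I)\pm\tilde O(\eta D),\qquad \sum_{z:\,z(I)>1/4}|\omega_z|\le L^7D.$$

*Proof.* Put $\lambda=1$ in the all mode and $\lambda=2$ otherwise. For $J=1,2,4,\dots,1/\eta$, let
$$p_J=\min\{1,\ 1/(\eta^2J^\lambda D)\}.$$
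Start with $V_{1/2}=[N]$, $p_{1/2}=1$ and $z_i^{1/2}=0$. Obtain $V_J$ from $V_{J/2}$ by keeping each flow with probability $p_J/p_{J/2}$, using a fresh pairwise independent hash function.

On the packets of $V_J$, run an independent tracker with parameters $J$ and $K=\lceil L^5p_JJ^qD\rceil$. Call its profiles $z_i^J$. The space bound follows from $p_JJ^qD\le\eta^{-2}J^{q-\lambda}$. The left side of (5) has expectation at most $p_JJ^qD$, so the event $\mathcal E_J$ that this tracker meets its lower bound on $I$ is likely. Let $\mathcal E_{1/2}$ be the sure event.

The list consists of the nonzero profiles, with their coefficients, in
$$\hat\Phi=\sum_{J}\frac1{p_J}\sum_{i\in V_J}\Big(\phi(z_i^J(I))-\phi(z_i^{J/2}(I))\Big).$$
At most $16D$ flows have $y_i>1/4$, and $z_i^J(I)\le y_i$. So the weight sum in the lemma has expectation $O(LD)$, which gives the second claim.

For the first claim, put $e_i^J=\phi(y_i)-\phi(z_i^J(I))$. Rearranging gives
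$$\hat\Phi-\Phi=\sum_JT_J-\frac1{p_{1/\eta}}\sum_{i\in V_{1/\eta}}e_i^{1/\eta},\qquad T_J=\frac1{p_J}\sum_{i\in V_J}e_i^{J/2}-\frac1{p_{J/2}}\sum_{i\in V_{J/2}}e_i^{J/2}.$$
Here $e_i^J$ is the integral of $\phi'$ over $E_i^J=(z_i^J(I),y_i]\cap(1/2,1]$. This set is empty for all but at most $4D$ fixed flows, and on $\mathcal E_J$ it has length at most $8/J$. On $\mathcal E_{1/\eta}$, the term involving $e_i^{1/\eta}$ is therefore bounded, for all $g$ at once, by a variable of expectation $O(\eta D)$.

If $p_J=1$, then $T_J=0$. Otherwise, condition on $V_{J/2}$ and its tracker. Then $T_J$ has mean zero and variance at most $(p_Jp_{J/2})^{-1}\sum_{i\in V_{J/2}}(e_i^{J/2})^2$. Hence
$$\mathbb E\big[T_J^2\,\mathbf 1_{\mathcal E_{J/2}}\big]=O\big(D/(p_JJ^2)\big),$$
which is $O(\eta^2D^2)$ when $\lambda=2$.

In the all mode, define $T_J(v)$ like $T_J$, with $e_i^{J/2}$ replaced by the indicator of $v\in E_i^{J/2}$. It does not depend on $g$. Since $T_J=\int_{1/2}^1\phi'(v)T_J(v)\,dv$, we have $T_J^2\le36\int T_J(v)^2dv$ for all $g$. The same variance bound, integrated over $v$, gives
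$$\mathbb E\Big[\mathbf 1_{\mathcal E_{J/2}}\int T_J(v)^2dv\Big]=O\big(D/(p_JJ)\big)=O(\eta^2D^2).$$
Markov's inequality and a union bound over $J$ finish the proof. □

### 3.4 Compressing a closed block

When a block closes, we first trim its list. Let $s^*$ be the largest $s$ for which the profiles with $a(s)>1/4$ have total absolute weight at most $L^7D$. Define $u^*$ from $b$ in the same way. Delete the profiles with both $a(s^*)\le1/4$ and $b(u^*)\le1/4$.

The remaining absolute weight is at most $2L^7D$. Whenever the conclusion of Lemma 3.9 holds, we have $s\le s^*$ and $u\le u^*$. The deleted profiles then have $z(I)\le1/2$ and contribute nothing. After scaling the weights, the next lemma completes the proof of Proposition 3.7.

**Lemma 3.10.** *A list of $(1/\eta)$-profiles with $\sum_z|\omega_z|=1$ has a randomized encoding of $\tilde O(\eta^{-\alpha})$ bits with the following property. For every $I$, it estimates $\sum_z\omega_z\phi(z(I))$ to within $\tilde O(\eta)$ with probability $1-O(L^{-4})$, in the required mode.*

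The encoding is a sample that is too small to be accurate, together with a record of the places where it errs. Because profiles are monotone, there are few such places.

*Proof.* For $\mathcal Q$ we put $r=1$.

*Step 1: Expand in hat functions.* Let $H_{J,v}(y)=\max(0,1-|Jy-v|)$, for powers of two $J\ge1$ and $v\in[2J]$. Successive linear interpolation gives a finite expansion $\phi=\sum_{J,v}c_{J,v}H_{J,v}$ on $[0,2]$. Here $c_{1,1}=c_{1,2}=\phi(1)$. For $J\ge2$ the coefficient is zero when $v$ is even, and when $v$ is odd it is
$$c_{J,v}=\phi\big(\tfrac vJ\big)-\tfrac12\Big(\phi\big(\tfrac{v-1}J\big)+\phi\big(\tfrac{v+1}J\big)\Big).$$
We claim that the vectors $c_J\in\mathbb R^{2J}$ satisfy
$$\|c_J\|_\infty=O(J^{-r})\ \text{ for }\mathcal Q\text{ and }\mathcal S_r,\qquad \|c_J\|_1=O(J^{-1})\ \text{ for }\mathcal C. \tag{6}$$
For $\mathcal Q$, and for $J\le2$, this follows from the Lipschitz bound. For $J\ge4$, a coefficient vanishes unless its three points, multiplied by $X$, are integers in $[X/2,X]$. The bound for $\mathcal S_r$ then follows from (1). For $\mathcal C$, each coefficient is half the drop between two consecutive increments of $\phi$ on $[1/2,1]$. These increments are nonincreasing and lie in $[0,6/J]$, which proves (6).

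Define $P_J(s,u)\in\mathbb R^{2J}$ by $P_{J,v}(s,u)=\sum_z\omega_zH_{J,v}(a(s)+b(u))$. We must estimate $\sum_J\langle c_J,P_J(s,u)\rangle$. Let $M$ be the least power of two with $M\ge\eta^{-\alpha}$. The levels $J>M$ contribute $O(1/M)=O(\eta)$, and we ignore them.

*Step 2: Sample.* A sample at level $J$ picks $z$ with probability $|\omega_z|$ and a uniform shift $\rho\in[0,1)$. Only the first $\log_2(1/\eta)$ bits of $\rho$ matter. The sample stores the sign of $\omega_z$ and the functions
$$A(s)=\lfloor Ja(s)+\rho\rfloor,\qquad A'(u)=\lceil Jb(u)-\rho\rceil.$$
They are nondecreasing with values in $\{0,\dots,J\}$, so they take $\tilde O(J)$ bits.

The integer $A(s)+A'(u)$ has mean $Jz(I)$ and differs from it by less than $1$. It therefore equals $v$ with probability exactly $H_{J,v}(z(I))$. Writing $\mathbf e_v$ for the unit vectors and $\mathbf e_0=0$, we see that
$$Y(s,u)=\operatorname{sgn}(\omega_z)\,\mathbf e_{A(s)+A'(u)}$$
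is an unbiased estimate of $P_J(s,u)$.

We store $M/J$ independent samples. Let $R_J$ be $P_J$ minus their average. For every fixed vector $c$,
$$\mathbb E\langle c,R_J(s,u)\rangle^2\le\frac JM\|c\|_\infty^2,\qquad \mathbb E\|R_J(s,u)\|_2^2\le\frac JM. \tag{7}$$

*Step 3: Localize the residual.* Let $U=(s_0,s_1]\times(u_0,u_1]$ be a product of dyadic intervals of $\{0,\dots,2m-1\}$. For a function $F(s,u)$, taken to be zero when an argument is $-1$, put
$$F[U]=F(s_1,u_1)-F(s_0,u_1)-F(s_1,u_0)+F(s_0,u_0).$$
Every value $F(s,u)$ is the sum of $F[U]$ over $O(L^2)$ such rectangles, which partition $[0,s]\times[0,u]$.

Fix one sample and set $A(-1)=A'(-1)=-1$. Call $U$ *active* if $A(s_0)\ne A(s_1)$ and $A'(u_0)\ne A'(u_1)$. Otherwise $Y[U]=0$.

Consider the rectangles of one shape. By monotonicity, at most $(J+1)^2$ are active, and each pair of values of $(A,A')$ occurs at no more than four corners of active rectangles. Each $v$ is the sum of at most $J+1$ pairs of nonnegative values. So $\sum_U\langle c,Y[U]\rangle^2\le16(J+1)\|c\|_2^2$ for this shape.

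There are $O(L^2)$ shapes. Summing over them, and then over the $2J$ unit vectors $c$, gives
$$\sum_U\mathbb E\langle c,R_J[U]\rangle^2=\tilde O\Big(\frac{J^2\|c\|_2^2}M\Big),\qquad \sum_U\mathbb E\|R_J[U]\|_2^2=\tilde O\Big(\frac{J^3}M\Big). \tag{8}$$
Also, if $\pi(U)$ is the probability that $U$ is active, then $\sum_U\pi(U)=\tilde O(J^2)$.

*Step 4: Store corrections.* We store some of the residuals, with their indices, to $O(L)$ bits of precision. At each level, a query takes the sample average and adds the stored corrections of its $O(L^2)$ rectangles. What we store depends on the class and the mode. The counts in (a)–(c) are expectations, obtained from (8) by Markov's inequality.

*(a) Fixed mode.* To correct level $J$, store every scalar $\langle c_J,R_J[U]\rangle$ of magnitude above $\eta$. That level then has error $\tilde O(\eta)$, and the number of stored values is
$$\tilde O\big(J^2\|c_J\|_2^2/(M\eta^2)\big).$$

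For $\mathcal C$, and for $r\ge3/2$, we have $\|c_J\|_2=O(1/J)$ and $M\asymp1/\eta$. We correct all levels, with $\tilde O(M)$ values.

For $r<3/2$, let $J_0=\eta^{-2/(2r+1)}$, so that $M\asymp J_0^2$. We correct the levels $J\le J_0$, each with $\tilde O(J^{3-2r}J_0^{2r-1})=\tilde O(M)$ values. By (7), a higher level has mean squared error $O(J^{1-2r}/M)=O(\eta^2)$.

*(b) $\mathcal C$, each and all modes.* Let $J_0=\eta^{-2/3}$, so that $M\asymp J_0^2$. For $J\le J_0$, store the coordinates of the vectors $R_J[U]$ of magnitude above $\eta J$. There are $\tilde O(JJ_0)=\tilde O(M)$ of them. The remaining error is $\|c_J\|_1\cdot\tilde O(\eta J)=\tilde O(\eta)$ for all $g$.

At a higher level, the error is $O(J^{-1})\|R_J(s,u)\|_2$ for all $g$. By (7), this bound has mean square $O(1/(JM))=O(\eta^2)$.

*(c) $\mathcal Q$ and $\mathcal S_r$, all mode.* Let $J_0=\eta^{-2/(2r+1)}$, so that $M\asymp J_0^3$. For $J\le J_0$, store the coordinates of magnitude above $\eta J^{r-1}$. There are $\tilde O(J^{5-2r}J_0^{2r-2})=\tilde O(M)$ of them. Since $\|c_J\|_1=O(J^{1-r})$, the remaining error is $\tilde O(\eta)$ for all $g$.

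At a higher level, the error is $O(J^{1/2-r})\|R_J(s,u)\|_2$ for all $g$. This bound has mean square $O(J^{2-2r}/M)=O(\eta^2)$.

*(d) $\mathcal Q$ and $\mathcal S_r$, each mode.* Let $J_0=\eta^{-1/(r+1)}$, so that $M\asymp J_0^3$. Store the whole vector $R_J[U]$ whenever $\pi(U)>(J/J_0)^{2r-1}$. This happens only for $J<J_0$, and the number of stored values is
$$2J\cdot\tilde O(J^2)\,(J_0/J)^{2r-1}=\tilde O(J^{4-2r}J_0^{2r-1})=\tilde O(M).$$
The choice of these rectangles does not depend on the samples. Every other rectangle therefore satisfies
$$\mathbb E\langle c_J,R_J[U]\rangle^2\le\frac JM\cdot16\,\pi(U)\|c_J\|_\infty^2=O(J_0^{-2-2r})=O(\eta^2).$$

In all four cases, each of the $O(L)$ levels is likely to have error $\tilde O(\eta)$. To make the size bound hold in the worst case, we abandon the encoding if it exceeds $L^5$ times our bound on its expected size. □

Each $R_J[U]$ and $\pi(U)$ can be computed by scanning the list and the samples. So compression needs no more working space than an open block. This completes the proof of Theorem 3.1.

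### 3.5 Extending to unrestricted queries

The extension in [1, Section 3.5] is stated with suffix error, without a limit on zoom, and for a class that contains $F_0$. Some restriction is needed there: the construction of Lemma 3.6(b), with $B=\Theta(\varepsilon n)$, shows that $F_0$ alone then requires $\Omega(n)$ bits for any fixed small $\varepsilon$. We may place the restriction on the function instead of on the query.

**Corollary 3.11.** *Let $B\ge2$, and restrict $\mathcal C$ and $\mathcal S_r$ to the functions with $g(n)\ge ng(1)/B$. For suffix error $\varepsilon\le\varepsilon_0$ on all intervals of the window, the space is $\tilde O(\Sigma)$, with $\Sigma$ from the last two rows of Table 1. If $n,N\ge C\Sigma$, it is also $\Omega(\Sigma)$, for the hardest $g$ in the fixed mode.*

*Proof.* We have $G(I)\le g(1)|I|$ and $G(t_1,t)\ge(t-t_1)g(1)/B$. So a query of zoom $Z$ satisfies $G(I)\le(B/Z)G(t_1,t)$. If $Z\ge B/\varepsilon$, we answer $0$.

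For the other queries, run the algorithm with error $\min(2^j\varepsilon,\varepsilon_0)$ and zoom $2^{j+1}B$ for each $0\le j\le\log_2(1/\varepsilon)$. Use the least $j$ that covers $Z$. The error is at most $\varepsilon G(t_1,t)$, and the total space is $\tilde O(\Sigma)$ because $\alpha\ge1$.

For the lower bounds, replace each function in Theorem 3.5 and Lemma 3.6(a, b) by $g(x)+2g(1)x/B$. This preserves its class and ensures the growth condition. It adds a known amount to $G(I)$. It adds to $G(t_1,t)$ at most $2g(1)/B$ times the stream length.

In Theorem 3.5 this addition is $O(w\ell)$, because $g(1)\le1/k$ and the length is $O(Bw\ell k)$. In Lemma 3.6(a, b) it is $O(\ell)$. All permitted errors thus grow by a constant factor, and the proofs apply with smaller constants. □

## 4 DISCUSSION

At zoom 1, naming the statistic at query time costs only polylogarithmic factors over the hardest member of each class. For larger zoom, the dominant cost is that of storing the past. A dedicated sketch can then discard information that a universal sketch must keep, and the exponent rises from $1$ to $4/3$ for concave functions and from $4/3$ to $3/2$ for subquadratic ones.

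Smoothness can remove this penalty. In the fixed and each modes, our algorithm has the same space bound with $q=2$, so the upper bounds for $\mathcal S_r$ hold for all $g\in\mathcal Q$ that satisfy (1). With $r=2$, one sketch of $\tilde O(\varepsilon^{-2}+B/\varepsilon)$ bits estimates any moment $F_p$, $0\le p\le2$, named at query time. The same bound gives entropy to additive error $\varepsilon$, through the fixed concave function $x\ln(en/x)$ on $[0,n]$. Even for $\mathcal S_2$, however, correctness for all functions at once raises the exponent to $6/5$.

Our results concern space in insertion-only streams. We have not optimized the logarithmic factors or the running time, and closing a block may take time polynomial in $n$. The hard function behind the fixed-mode exponent $4/3$ depends on $\varepsilon$. It remains open whether the bounds of Table 1 can be reached with polylogarithmic time per packet.
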